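# Constant-Factor Approximation Algorithms for k-Clustering with Concave Costs of Size and Distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $k$-clustering problems in which a cluster costs a nondecreasing function of its size and of the $\ell_p$ norm of the distances to its center. We give a randomized $O(1)$-approximation in general metrics, with at most $k$ clusters, whenever this function is concave in each argument separately. The constant depends on neither the function nor $p$. The guarantee also holds when each candidate center has its own jointly concave cost function. Clusters may share a center, although this is unnecessary if there is one cost function and every point is a candidate center.

As special cases we obtain constant-factor approximations for Min-Sum $k$-Clustering and Balanced $k$-Median, whose best published ratio is $O(\log n)$. Further special cases are Neyman stratification in any dimension, the sum of the $\ell_p$ norms of the clusters, and $k$-median with center-dependent rates. The method also covers Min-Sum $k$-Clustering with squared Euclidean distances.

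The algorithm is analyzed against a truncated configuration LP. For the costs $(\text{size})^a(\text{total distance})^b$ with $a\ge0$ and $b>0$, we show that this LP has a bounded gap if and only if $a\le1$ and $b\le1$.

## 1 Introduction

Many clustering objectives judge a cluster by two numbers: how many points it has, and how far these points lie from its center. Once the first number matters, a point may no longer prefer its nearest center, and most of the usual tools for $k$-median stop working.

This paper treats a large family of such objectives together. In *Concave $k$-Clustering* we are given a set $C$ of $n$ clients and a set $F$ of facilities in a metric $d$, where distinct points may be collocated. We are also given an integer $k\le n$, an exponent $p\in[1,\infty]$, and a nondecreasing function $\Phi_c:[0,\infty)^2\to[0,\infty)$ for each $c\in F$. We must partition $C$ into at most $k$ nonempty clusters $S_i$ and choose centers $c_i\in F$, not necessarily distinct, to minimize
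$$\sum_i \Phi_{c_i}\Big(|S_i|,\ \big\|(d(j,c_i))_{j\in S_i}\big\|_p\Big).$$
We consider two cases.

- **Uniform:** all $\Phi_c$ equal one function, which is concave in each argument when the other is fixed.
- **Non-uniform:** the $\Phi_c$ may differ, and each is jointly concave.

Separate concavity is a weak requirement, since it allows the product of the two arguments. Here are some examples.

| Problem | $p$ | $\Phi_c(s,x)$ |
|---|---|---|
| $k$-median | $1$ | $x$ |
| Balanced $k$-Median (BkM) | $1$ | $sx$ |
| Min-sum of radii | $\infty$ | $x$ |
| Sum of $\ell_p$ norms | any | $x$ |
| Size-weighted sum of radii | $\infty$ | $sx$ |
| Neyman stratification | $2$ | $\sqrt s\,x$ |
| $k$-median with facility-dependent rates | $1$ | $\kappa_c+m_cs+w_cx$ |

*Min-Sum $k$-Clustering* (MSkC) asks for a partition into $k$ clusters that minimizes the sum of the distances between points in the same cluster. It is equivalent, within a factor of 2, to BkM with $C=F$ [3].

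### 1.1 Related Work

Bartal, Charikar and Raz [3] gave a polylogarithmic approximation for MSkC and BkM, and a constant-factor approximation with $O(k)$ clusters. Behsaz, Friggstad, Salavatipour and Sivakumar [4] improved the first ratio to $O(\log n)$. They asked whether a constant ratio is possible and whether the standard LP has a constant integrality gap. Banerjee, Ostrovsky and Rabani [2] achieved a constant ratio while leaving a small fraction of the points unclustered.

Quasi-polynomial approximation schemes are known for several special classes of metrics [4, 16]. In general metrics, MSkC is hard to approximate within 1.415 [7]. A recent paper of Karthik, Lee, Rabani, Schwiegelshohn and Zhou [13] gives an approximation scheme for small $k$. For arbitrary $k$ it reports the $O(\log n)$ bound for metrics, and no nontrivial guarantee for squared Euclidean distances.

Among objectives that ignore size, Charikar and Panigrahy [5] gave a constant-factor approximation for min-sum of radii. Herold, Kipouridis and Spoerhase extended this to sums of top-$\ell$ norms [9], and obtained a polylogarithmic ratio for sums of general symmetric norms [10].

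Aggarwal et al. [1] studied size-weighted radii with opening costs in place of a bound on the number of clusters. Inaba, Katoh and Imai [11] studied size-weighted variances for fixed $k$. Minimizing the sum of size times standard deviation is the classical problem of optimal stratification under Neyman allocation [17, 8]. We know of no earlier constant-factor approximation for it when both $k$ and the dimension are part of the input.

### 1.2 Results and Techniques

Our main result is a randomized polynomial-time $O(1)$-approximation for both cases of Concave $k$-Clustering (Theorem 2). It always uses at most $k$ clusters. The constant is absolute but large, and we have not optimized it. For BkM with $C=F$ and for MSkC, this answers both of the above questions from [4]. Theorem 3 shows that our LP bound fails for superlinear powers of either argument. It also fails if facility-dependent costs are only separately concave.

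We use the framework of Jain and Vazirani [12]: charge a price $\lambda$ per cluster, run a primal-dual algorithm, and combine a solution that has too few clusters with one that has too many. From [3] we take the idea of viewing a cluster as a facility with a capacity and a multiplier on distances. Lagrangian relaxation was applied to MSkC in [2], and excluding expensive clusters by guessing goes back to [5].

As explained in [4], the multipliers destroy the triangle inequality. This obstructs the rounding that Chuzhoy and Rabani [6] use for capacitated $k$-median. What survives is a triangle inequality in one direction, towards the smaller multiplier. Two new steps make this sufficient.

The first step concerns the primal-dual algorithm. Clients cannot simply be redirected to a facility with a smaller multiplier, because its capacity may be much too small. We let a cluster accept redirected clients only until it can afford to *refund* the clients that paid for it. These clients can then pay for another cluster. If a very large group arrives at once, we move the cluster to the group.

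The second step combines the two solutions. Each cluster points to a cluster of the other solution with a smaller multiplier, through a *random* common client. The pointers form a forest. Every vertex cover of this forest gives a clustering, and independence of the pointers controls the product of size and distance. The forest replaces the stars of Li and Svensson [14], and we choose its pieces greedily, much as they choose stars.

Section 2 states the general theorem and sets up the tools. Sections 3 and 4 carry out the two steps. Section 5 contains the applications and the gap examples.

## 2 An O(1)-Approximation for Concave Costs

We prove a somewhat more general statement. Let $h:[0,\infty)\to[0,\infty)$ be nondecreasing. Let $(\Psi_c)_{c\in F}$ be nonnegative, nondecreasing functions satisfying the uniform or the non-uniform condition. These functions are given by value oracles, and arithmetic has unit cost. For $\beta\ge1$ put
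$$\delta_\beta(x,y)=h\big(d(x,y)/\beta\big),\qquad D_\beta(S,c)=\sum_{j\in S}\delta_\beta(j,c),\qquad \mathrm{cost}_\beta(S,c)=\Psi_c\big(|S|,D_\beta(S,c)\big).$$
These quantities are nonincreasing in $\beta$. The triangle inequality gives
$$\delta_{\beta+\gamma}(x,z)\le\max\{\delta_\beta(x,y),\,\delta_\gamma(y,z)\}.\tag{1}$$

The objective is the sum of $\mathrm{cost}_1$ over the clusters, and OPT is its optimum. The *configuration LP* has a variable for every nonempty $S\subseteq C$ and every $c\in F$:
$$\min\sum_{S,c}\mathrm{cost}_1(S,c)\,x_{S,c}\quad\text{subject to}\quad\sum_{S\ni j,\ c}x_{S,c}\ge1\ \ (j\in C),\qquad\sum_{S,c}x_{S,c}\le k,\qquad x\ge0.$$
Its *truncated value* $\mathrm{LP}^*$ is the least $\Lambda$ for which some solution has value at most $\Lambda$ and uses only clusters of cost at most $\Lambda$. Clearly $\mathrm{LP}^*\le\mathrm{OPT}$.

**Theorem 1** *In both the uniform and the non-uniform case, a randomized polynomial-time algorithm finds a clustering with at most $k$ clusters whose expected $\mathrm{cost}_{35}$ is at most $250000\cdot\mathrm{LP}^*$.*

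The algorithm works with simple upper bounds on the functions $\Psi_c$. We use the convention $\infty\cdot0=0$.

**Definition 1** *A* tariff *$f$ consists of a center $c_f\in F$, a positive integer capacity $u_f$, a fixed cost $\kappa_f\ge0$, a minimum charge $m_f\ge0$ and a rate $w_f\in[0,\infty]$, such that*
$$\Psi_{c_f}(s,D)\le\max\{1,s/u_f\}\cdot\big(\kappa_f+\max\{m_fs,\,w_fD\}\big)\qquad(s\in\{1,\dots,n\},\ D\ge0).\tag{2}$$
*In the uniform case we require $m_f=0$. In the non-uniform case we require $u_f\ge n$.*

The *price* of client $j$ under $f$ is $\varphi_\beta(f,j)=\max\{m_f,\,w_f\delta_\beta(j,c_f)\}$. A function of clients, applied to a set, denotes the sum over that set. By (2),
$$\mathrm{cost}_\beta(S,c_f)\le\max\{1,|S|/u_f\}\cdot\big(\kappa_f+\varphi_\beta(f,S)\big).\tag{3}$$
Multiplying $u_f,\kappa_f,m_f,w_f$ by a positive integer $r$ gives another tariff, which we denote by $rf$.

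**Observation 1** *Let $c\in F$, $s\in\{1,\dots,n\}$ and $T\ge0$. Put $\kappa=\Psi_c(s,T)$ and $w=\kappa/T$, with $w=\infty$ if $T=0$. Put $(u,m)=(s,0)$ in the uniform case and $(u,m)=(n,\kappa/s)$ in the non-uniform case. These values form a tariff with center $c$, which we call $f(c,s,T)$.*

Indeed, a nonnegative concave function satisfies $\psi(rz)\le r\psi(z)$ for $r\ge1$. Apply this to each argument in turn in the uniform case, and to both arguments together in the non-uniform case. Then use monotonicity.

**Lemma 1** *If $w_g\le w_f$, then for all clients $j$ and $v$,*
$$\varphi_{\beta+2\gamma}(g,j)\le\max\{\varphi_\beta(f,j),\ \varphi_\gamma(f,v),\ \varphi_\gamma(g,v)\}.$$

**Proof.** Apply (1) along the path $j,c_f,v,c_g$ and multiply by $w_g$. Also $m_g\le\varphi_\gamma(g,v)$. ■

The next lemma bounds the cost of moving a small cluster to a large one. It is the only place where a tariff is used away from its own center.

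**Lemma 2** *In the uniform case, let $w_g\le w_f$, and let $\ell\ge\max\{\varphi_\gamma(f,v),\varphi_\gamma(g,v)\}$ for some client $v$. Let $J,X\subseteq C$ satisfy $|X|\le|J|$ and $u_g\le|J|\le u_f$. Then every nonempty $S\subseteq J\cup X$ satisfies*
$$\mathrm{cost}_{\beta+2\gamma}(S,c_f)\le2\big(\kappa_f+\varphi_\gamma(f,J)\big)+\frac{2|J|}{u_g}\big(\kappa_g+\varphi_\beta(g,X)+|X|\,\ell\big).$$

**Proof.** Let $\Psi$ be the common cost function. Since $\Psi(|S|,\cdot)$ is nonnegative and concave, it is subadditive. So the cost is at most
$$\Psi\big(|S|,D_\gamma(J,c_f)\big)+\Psi\big(|S|,D_{\beta+2\gamma}(X,c_f)\big).$$
By (1) we have $w_g\delta_{2\gamma}(c_g,c_f)\le\ell$, and hence $w_gD_{\beta+2\gamma}(X,c_f)\le\varphi_\beta(g,X)+|X|\ell$. Now apply (2) with $f$ to the first term and with $g$ to the second, using $|S|\le2|J|$. ■

**Definition 2** *A finite set $\mathcal F$ of tariffs is* $\Lambda$-feasible *if $\kappa_f\le\Lambda$ for all $f\in\mathcal F$, and there are weights $x_{f,S}\ge0$, for $f\in\mathcal F$ and $|S|\le u_f$, with*
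$$\sum_{f,\ S\ni j}x_{f,S}\ge1\ \ (j\in C),\qquad\sum_{f,S}x_{f,S}\le k,\qquad\sum_{f,S}x_{f,S}\big(\kappa_f+\varphi_1(f,S)\big)\le\Lambda.$$

**Definition 3** *A* priced clustering *$\mathcal S$ is a partition of $C$ in which each cluster $g$ carries a tariff, also denoted by $g$, with $u_g\ge|g|$. Its value is*
$$\mathrm{val}(\mathcal S)=\sum_{g\in\mathcal S}\Big(\kappa_g+\sum_{j\in g}\varphi_7(g,j)\Big).$$

By (3), the $\mathrm{cost}_7$ of a priced clustering is at most its value.

## 3 A Primal-Dual Algorithm with Refunds

In this section we prove the following.

**Lemma 3** *Given a $\Lambda$-feasible set $\mathcal F$ and $\lambda>0$, one can find in deterministic polynomial time a priced clustering $\mathcal S$ with*
$$\mathrm{val}(\mathcal S)\le80\big(\Lambda+\lambda(k-|\mathcal S|)\big),$$
*in which every fixed cost is at most $34(\lambda+\Lambda)$.*

### 3.1 Growing the Dual Variables

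Every client $j$ starts out *active*, with $\alpha_j=0$. The variables of active clients equal the current time $\tau$. We maintain
$$\alpha(S)\le\lambda+\kappa_f+\varphi_1(f,S)\qquad(f\in\mathcal F,\ |S|\le u_f).\tag{4}$$
Time advances only when neither of the following rules applies. The first rule has priority.

1. If $j$ is active and $\varphi_3(f,j)\le\tau$ for a selected tariff $f$, then $j$ becomes inactive. We call $f$ its *witness*.
2. If (4) is tight for some $f$ and some $S$ containing an active client, *select* $f$. Put $S_f=S$ and $t_f=\tau$.

In rule 2, each $v\in S_f$ has $\varphi_1(f,v)\le\alpha_v$, since otherwise $S_f\setminus\{v\}$ would violate (4). So rule 1 immediately deactivates the active members of $S_f$, and no tariff is selected twice. Every client has a finite price under some tariff, so every client eventually becomes inactive.

The next event can be found in polynomial time. For each $f$ and each possible number of active members of $S$, the tightest constraint is found by sorting. At the end, summing (4) with the weights of Definition 2 gives
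$$\alpha(C)\le\lambda k+\Lambda.\tag{5}$$

Write $f\prec g$ if $f$ was selected before $g$. The rules directly imply the following.

**Observation 2** *Let $f$ be selected.*

- *(a) Each $v\in S_f$ has $\varphi_1(f,v)\le\alpha_v\le t_f$ and has a witness $f'\preceq f$.*
- *(b) Each client $j$ with witness $f$ has $\alpha_j\ge t_f$ and $\alpha_j\ge\varphi_3(f,j)$.*
- *(c) $u_ft_f\ge\alpha(S_f)\ge\lambda+\kappa_f$.*

**Lemma 4** *If $f\prec g$ and $S_f\cap S_g\ne\emptyset$, then $w_g<w_f$. Moreover, each client $j$ with witness $f$ has $\varphi_5(g,j)\le\alpha_j$.*

**Proof.** Let $v\in S_f\cap S_g$, and let $i\in S_g$ be active when $g$ is selected. If $w_f\le w_g$, Lemma 1 gives
$$\varphi_3(f,i)\le\max\{\varphi_1(g,i),\varphi_1(g,v),\varphi_1(f,v)\}\le t_g.$$
Then rule 1 would already have deactivated $i$. Hence $w_g<w_f$. Lemma 1 now gives $\varphi_5(g,j)\le\max\{\alpha_j,\alpha_v\}$, and $\alpha_v\le t_f\le\alpha_j$. ■

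### 3.2 Forming the Clusters

Initially all clients are in a *pool*. We create two kinds of clusters.

- A *main cluster* is opened by a selected tariff $g$ and is named after it. It has a *core*, contained in $S_g$, and some *guests*.
- A *side cluster* of $f$ is a set $S$ of at most $2u_f$ clients with witness $f$, such that $\alpha(S)\ge2(\lambda+\kappa_f)$. It never changes after it is formed.

The *surplus* of a cluster is the total $\alpha$-value of its current members minus $\lambda$.

We process the selected tariffs in reverse order of selection. While processing $f$, let $J$ denote the current set of pool clients with witness $f$. Call $j\in J$ *expendable* if, after making $j$ a guest, the guests that belong to $S_f$ would have total $\alpha$-value at most $\kappa_f/2$. As long as $J\ne\emptyset$, perform the first step that applies.

1. **Open.** If no core meets $S_f$, open a main cluster $f$. Its core consists of all members of $S_f$ in the pool. From the rest of $J$, form side clusters of exactly $2u_f$ clients as long as possible. They are valid by Observation 2(b,c). The remaining clients of $J$ become guests of $f$.

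Otherwise, let $g$ be a main cluster whose core meets $S_f$.

2. **Refund.** If the surplus of $g$ is at least $2u_gt_f$, return to the pool every core client of $g$ that lies in $S_{f'}$ for some $f'\preceq f$.
3. **Send one.** If some $j\in J$ is expendable, make it a guest of $g$.
4. **Split off.** If $\alpha(J)\ge2(\lambda+\kappa_f)$, make $J$ a side cluster of $f$.
5. **Send all.** Make all of $J$ guests of $g$. If $|J|>3u_g$, we say that $g$ is *moved to $f$*, and its center becomes $c_f$.

We check that this procedure is well defined. When the processing of $f$ begins, all guests and all members of side clusters have witnesses later than $f$. By Observation 2(a), none of them lies in $S_f$. This has two consequences.

- Every client of $J\setminus S_f$ is expendable. So in steps 4 and 5 we have $J\subseteq S_f$, and in particular $|J|\le u_f$.
- In step 1, the members of $S_f$ missing from the new core were sent away in step 3. Their total $\alpha$-value is at most $\kappa_f/2$.

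After a refund, the core of $g$ meets no $S_{f'}$ with $f'\preceq f$, so $g$ never changes again. Refunded clients have witnesses $f'\preceq f$, so they are placed again later. Guests never return to the pool. Thus the procedure ends after polynomially many steps, with an empty pool.

### 3.3 Bounding the Value

For a cluster $g$, let $Z_g$ be its surplus just before its refund, or its final surplus if it has no refund. A refund removes at most $u_g$ clients, each with $\alpha$-value at most $t_f$. It therefore removes at most half the surplus. So the final partition $\mathcal S$ satisfies
$$\sum_gZ_g\le2\big(\alpha(C)-\lambda|\mathcal S|\big).\tag{6}$$

Consider a main cluster $g$ at any time before its refund, with member set $X$ and surplus $z$. Since (4) is tight for $S_g$,
$$z\ge\kappa_g/2+\varphi_1(g,S_g)+\alpha(\text{guests of }g).\tag{7}$$
Every guest $j$ has $\varphi_5(g,j)\le\alpha_j$, by Lemma 4 or Observation 2(b). Hence
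$$\kappa_g+\varphi_5(g,X)\le2z.\tag{8}$$

While $f$ is being processed, every guest has $\alpha$-value at least $t_f$. So, by (7), a cluster $g$ that is about to receive clients in step 3 or 5 has fewer than $2u_g$ guests, and thus fewer than $3u_g$ members. In particular, a moved cluster receives no further clients.

We now give each cluster a tariff.

**Side clusters.** A side cluster $S$ of $f$ gets the tariff $2f$. Its value is at most $2(\kappa_f+\alpha(S))$. Its surplus is at least $\alpha(S)/2+\kappa_f$, so the value is at most four times the surplus.

**Main clusters that are not moved.** Such a cluster $g$ has at most $6u_g$ members and gets the tariff $6g$. By (8), its value is at most $12Z_g$.

**Moved clusters.** Suppose that $g$, with member set $X$, receives $J$ and is moved to $f$. Then $u_g<n$, so we are in the uniform case. We have $|X|<3u_g<|J|\le u_f$. Since step 2 did not apply, (8) gives $\kappa_g+\varphi_5(g,X)<4u_gt_f$.

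By Lemma 4 and Observation 2(a), we can apply Lemma 2 with a client $v\in S_f\cap S_g$, $\gamma=1$, $\beta=5$ and $\ell=t_f$. It gives
$$\mathrm{cost}_7(X\cup J,c_f)\le2\big(\kappa_f+\alpha(J)\big)+14|J|t_f\le2\kappa_f+16\alpha(J).$$
Since step 4 did not apply, this is at most $34(\lambda+\Lambda)$.

Give the cluster the tariff of Observation 1 for the center $c_f$, the size $|X\cup J|$ and $T=D_7(X\cup J,c_f)$. Its fixed cost is the cost just bounded. Its value is at most twice that cost, hence at most $4\kappa_f+32Z_g$ by (7). A later refund can only decrease the value.

It remains to pay for the terms $4\kappa_f$. At most one cluster is moved to each $f$. When this happens, no client of $J$ is expendable, so the guests with witness $f$ end up with total $\alpha$-value above $\kappa_f/2$. By (7), these terms sum to at most $8\sum_gZ_g$.

Altogether $\mathrm{val}(\mathcal S)\le40\sum_gZ_g$, and all fixed costs are at most $34(\lambda+\Lambda)$. Together with (5) and (6), this proves Lemma 3. ■

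## 4 Combining Two Clusterings

We next turn two priced clusterings into a clustering with at most $k$ clusters.

**Lemma 5** *Let $\mathcal A$ and $\mathcal B$ be priced clusterings with $|\mathcal A|\le k<|\mathcal B|$, and let $\theta=(|\mathcal B|-k)/(|\mathcal B|-|\mathcal A|)$. In randomized polynomial time one can find a clustering with at most $k$ clusters whose expected $\mathrm{cost}_{35}$ is at most*
$$2\,\mathrm{val}(\mathcal B)+124\,\theta\big(\mathrm{val}(\mathcal A)+\mathrm{val}(\mathcal B)\big)+2\max_{a\in\mathcal A}\kappa_a.$$

### 4.1 A Lemma on Forests

We write $N(U)$ for the set of neighbors of a vertex set $U$.

**Lemma 6** *Consider a forest with bipartition $(\mathcal A,\mathcal B)$, where $\mathcal A\ne\emptyset$, and with vertex weights $\omega\ge0$. Let $e$ be an integer with $1\le e\le\Delta=|\mathcal B|-|\mathcal A|$. In polynomial time one can find $U\subseteq\mathcal B$ with $|U|-|N(U)|\ge e$ and*
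$$\omega\big(U\cup N(U)\big)\le\frac{2e}{\Delta}\,\omega(\mathcal A\cup\mathcal B)+\max_{a\in\mathcal A}\omega(a).$$

**Proof.** If $2e>\Delta$, take $U=\mathcal B$. Otherwise root each tree and classify its vertices from the leaves up.

- A vertex of $\mathcal A$ is *matched* if it has exactly one good child.
- A vertex of $\mathcal B$ is *good* if all its children are matched.

A good vertex is a *head* if it is a root or its parent is unmatched.

Map each vertex of $\mathcal B$ that is not good to one of its unmatched children. Map each good vertex that is not a head to its parent. This map into $\mathcal A$ is injective, so there are at least $\Delta$ heads.

The *branch* of a good vertex consists of the vertex, its children and, recursively, the branches of their good children. By induction, it has exactly one more vertex in $\mathcal B$ than in $\mathcal A$. It contains all neighbors of its $\mathcal B$-vertices, except for the parent of its first vertex. The branches of distinct heads are disjoint and contain no unmatched vertex.

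Group the branches of the heads into vertex-disjoint *bundles*. The branch of a root is a bundle by itself. A vertex of $\mathcal A$ with at least two good children forms a bundle with their branches, and is called its *top*.

Sort the bundles by total weight divided by number of branches. Take $2e$ branches in this order, choosing the lightest branches in the last bundle used. Also take the tops of all bundles used. Let $U$ be the set of $\mathcal B$-vertices taken. All of $N(U)$ has then been taken. Apart from the last top, the weight taken is at most a $2e/\Delta$ fraction of the total.

A complete bundle with $r$ branches contributes at least $r/2$ to $|U|-|N(U)|$. If $r\ge1$ branches of the last bundle are taken, it contributes at least $r-1\ge(r-1)/2$. So $|U|-|N(U)|\ge e-1/2$, and the claim follows by integrality. ■

### 4.2 The New Clustering

Regard $\mathcal A$ and $\mathcal B$ as disjoint sets, and order their union by rate, breaking ties arbitrarily. Each client $j$ lies in one cluster of each. Let $\mathrm{up}(j)$ be the higher of the two in this order and $\mathrm{low}(j)$ the lower. The sets $R_f=\{j:\mathrm{up}(j)=f\}$ partition $C$.

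Let $q_j$ be the sum of the two prices $\varphi_7$ of $j$, and let $\bar q_j$ be the average of $q$ over $R_{\mathrm{up}(j)}$. Put $M=\mathrm{val}(\mathcal A)+\mathrm{val}(\mathcal B)$. Then $\bar q(C)=q(C)$ and $M=\sum_f\kappa_f+q(C)$. By Lemma 1,
$$\varphi_{21}(\mathrm{low}(v),j)\le q_j+q_v\qquad\text{whenever }\mathrm{up}(j)=\mathrm{up}(v).\tag{9}$$

**The forest.** For each $f$ with $R_f\ne\emptyset$, independently choose a uniformly random $v_f\in R_f$, and let $\pi(f)=\mathrm{low}(v_f)$. Each pointer $\pi$ goes down in the order and joins the two clusterings. So the edges $\{f,\pi(f)\}$ form a forest with bipartition $(\mathcal A,\mathcal B)$.

**The weights.** For each $f$ with $R_f\ne\emptyset$, and for each cluster $g$, define
$$\nu_f=\frac{|R_f|}{u_{\pi(f)}},\qquad\sigma_f=2+\sum_{f'\ne f:\ \pi(f')=\pi(f)}\nu_{f'},\qquad Y_f=\kappa_f+q(R_f)+|R_f|\,q_{v_f},$$
$$H_g=\kappa_g+2\sum_{v\in g}(q_v+\bar q_v),\qquad W_f=2\sigma_fY_f+2\nu_fH_{\pi(f)}.$$
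Here $\nu_f$ is the relative load that $R_f$ would put on $\pi(f)$, and $\sigma_f$ will bound the rest of the load there. By (9), we have $\varphi_{21}(\pi(f),R_f)\le Y_f$. The quantity $W_f$ will pay for sending $R_f$ to $\pi(f)$. Set
$$\omega(a)=2\kappa_a\quad(a\in\mathcal A),\qquad\omega(b)=\sum_{j\in b}\Big(2q_j+4\bar q_j+\frac{2W_{\mathrm{up}(j)}}{|R_{\mathrm{up}(j)}|}\Big)\quad(b\in\mathcal B).$$

Apply Lemma 6 with $e=|\mathcal B|-k$ to obtain $U$. Call the clusters in $(\mathcal B\setminus U)\cup N(U)$ *open* and the others *closed*. At most $k$ clusters are open, and every edge of the forest has an open endpoint.

**The assignment.** A client whose cluster in $\mathcal B$ is open stays there. The other clients are *displaced*. For each $f$ with $R_f\ne\emptyset$, we assign the displaced clients of $R_f$ as follows.

- **(a)** If $f$ is open, they join $f$.
- **(b)** If $f$ is closed and at least half of $R_f$ is displaced, they join $\pi(f)$, which is open. We then say that $f$ is *attached* to $\pi(f)$.
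- **(c)** Otherwise, choose a uniformly random injection from the displaced clients of $R_f$ to the other clients of $R_f$. A client with image $v$ joins $\mathrm{low}(v)$.

In case (c) we have $f\in\mathcal A$, because all clients of a closed cluster of $\mathcal B$ are displaced. So $\mathrm{low}(v)$ is the cluster of $v$ in $\mathcal B$, and it is open. Open clusters that end up empty are discarded.

### 4.3 Bounding the Cost

For an open cluster $g$, let $X_g$ be the set of clients that stay in $g$ or join it by (a) or (c). Each client is an image at most once, so $|X_g|\le2u_g$. Put $P_g=\kappa_g+\varphi_{21}(g,X_g)$, and let $I_g$ be the set of clusters attached to $g$.

**Lemma 7** *The new cluster formed at $g$ has a center for which its $\mathrm{cost}_{35}$ is at most*
$$2P_g+\sum_{f\in I_g}\big(2\sigma_fY_f+2\nu_fP_g\big).$$

**Proof.** Let $\rho=2+\sum_{f\in I_g}\nu_f$. The new cluster has at most $\rho u_g$ members.

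First suppose that $\nu_f\le\sigma_f$ for all $f\in I_g$. Then $\rho\le2\sigma_f$ for each such $f$. By (3), the cost with center $c_g$ is at most $\rho\,(P_g+\sum_{f\in I_g}Y_f)$, which is within the claimed bound.

Now suppose that $\nu_f>\sigma_f$ for some $f\in I_g$. Then $u_g<|R_f|\le n$, so we are in the uniform case. Let $J=R_f$, and let $X$ be the set of members of the new cluster outside $R_f$. Then $|X|\le\sigma_fu_g<|J|\le u_f$. Apply Lemma 2 with $\gamma=7$, $\beta=21$ and $\ell=q_{v_f}$. The cost with center $c_f$ is at most
$$2\big(\kappa_f+q(R_f)\big)+2\sigma_f|R_f|\,q_{v_f}+2\nu_fP_g+2\nu_f\sum_{f'\in I_g\setminus\{f\}}Y_{f'}.$$
The first two terms sum to at most $2\sigma_fY_f$. In the last sum, $\nu_f\le\sigma_{f'}$ for every $f'$. ■

**Proof of Lemma 5.** First fix the forest, and hence $U$, and take expectations over the injections. In case (c), a given client is mapped to a given $v$ with probability at most $2/|R_f|$. With (9), this yields two bounds.

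- The client mapped to $v$, if any, contributes at most $q_v+2\bar q_v$ in expectation. Hence $\mathbb E[P_g]\le H_g$.
- A displaced client $j$ assigned by (a) or (c) has expected price at most $q_j+2\bar q_j$. Hence
$$\sum_{g\text{ open}}\mathbb E[P_g]\le\mathrm{val}(\mathcal B)+\sum_{a\in N(U)}\kappa_a+\sum_{j\text{ displaced}}(q_j+2\bar q_j).$$

By the first bound, an attached cluster $f$ contributes at most $W_f$ in expectation to the bound of Lemma 7. At least half of $R_f$ is displaced, so a charge of $2W_f/|R_f|$ to each displaced client of $R_f$ covers this. The expected cost, given the forest, is therefore at most
$$2\,\mathrm{val}(\mathcal B)+\omega\big(U\cup N(U)\big)\le2\,\mathrm{val}(\mathcal B)+2\theta\,\omega(\mathcal A\cup\mathcal B)+2\max_{a\in\mathcal A}\kappa_a.\tag{10}$$

Now take expectations over the forest. For every $f$ with $R_f\neq\emptyset$ and every $g$,
$$\mathbb E\big[\nu_f\cdot\mathbf 1[\pi(f)=g]\big]=\frac{|\{v\in R_f:\mathrm{low}(v)=g\}|}{u_g}.$$
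For fixed $g$, these expectations sum over $f$ to at most $|g|/u_g\le1$. Each client lies in two clusters, so
$$\mathbb E\Big[\sum_f\nu_fH_{\pi(f)}\Big]\le\sum_gH_g=\sum_g\kappa_g+8q(C)\le8M.$$

Since the pointers are independent, the same calculation gives $\mathbb E[\sigma_f\mid v_f]\le3$. The quantity $Y_f$ depends only on $v_f$ and has mean $\kappa_f+2q(R_f)$. Thus $\mathbb E[\sum_f\sigma_fY_f]\le6M$, and so $\mathbb E[\sum_fW_f]\le28M$. It follows that
$$\mathbb E[\omega(\mathcal A\cup\mathcal B)]\le6M+2\cdot28M=62M.$$
Substituting this into (10) proves the lemma. ■

### 4.4 Putting the Steps Together

**Lemma 8** *Given $\Lambda>0$ and a $\Lambda$-feasible set of tariffs, one can find in randomized polynomial time a clustering with at most $k$ clusters and expected $\mathrm{cost}_{35}$ at most $30124\,\Lambda$.*

**Proof.** Apply Lemma 3 with $\lambda=2^i\Lambda/n$ for $i=0,1,\dots$, until it returns at most $k$ clusters. Values are nonnegative, so this happens by the time $\lambda>\Lambda$. If it happens for $i=0$, the value is at most $160\Lambda$ and we are done.

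Otherwise we have a clustering $\mathcal B$ with $k+e$ clusters at some price $\lambda$, where $e\ge1$. We also have a clustering $\mathcal A$ with at most $k$ clusters at price $2\lambda$. Lemma 3 gives $\mathrm{val}(\mathcal B)\le80\Lambda$ and $\lambda e\le\Lambda$. Hence the fixed costs in $\mathcal A$ are at most $102\Lambda$.

With $\theta$ as in Lemma 5, we have $\theta(k-|\mathcal A|)=(1-\theta)e$. Therefore
$$\theta\,\mathrm{val}(\mathcal A)\le80\big(\theta\Lambda+2\lambda(1-\theta)e\big)\le160\Lambda.$$
Lemma 5 now gives expected cost at most $(160+124\cdot240+204)\Lambda=30124\,\Lambda$. ■

**Proof of Theorem 1.** Consider the tariffs $f(c,s,T)$ of Observation 1 with $c\in F$, $1\le s\le n$ and $T=2^i\delta_1(j,c)$, where $j\in C$ and $0\le i\le\log_2n$. There are polynomially many.

For any cluster $(S,c)$, one of these values of $T$ satisfies $T\le D_1(S,c)\le2T$. The tariff $f=f(c,|S|,T)$ then satisfies
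$$\kappa_f\le\mathrm{cost}_1(S,c)\le2\kappa_f\qquad\text{and}\qquad\kappa_f+\varphi_1(f,S)\le4\kappa_f.$$
So for every $\Lambda\ge4\,\mathrm{LP}^*$, the tariffs in our list with fixed cost at most $\Lambda$ form a $\Lambda$-feasible set.

Let $G$ be the largest cost of a cluster used by a solution that defines $\mathrm{LP}^*$. Then $G\le\mathrm{LP}^*\le kG$. Hence one of the polynomially many numbers $\Lambda=2^i\kappa_f$, with $f$ in our list and $0\le i\le\log_2(16k)$, lies in $[4\,\mathrm{LP}^*,8\,\mathrm{LP}^*]$. If this $\Lambda$ is positive, Lemma 8 gives expected cost at most $8\cdot30124\cdot\mathrm{LP}^*<250000\cdot\mathrm{LP}^*$.

If $\Lambda=0$, apply Lemma 3 with any $\lambda>0$. It returns at most $k$ clusters, of total cost at most $80\lambda k$. All fixed costs in the input are $0$ and all prices are $0$ or $\infty$, so the clusters and centers it returns do not depend on $\lambda$. Their cost is therefore $0$.

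The algorithm tries every candidate $\Lambda$. It abandons a candidate if some client has no finite price, or if the search in Lemma 8 does not stop at the first $\lambda>\Lambda$. It returns the cheapest clustering found with at most $k$ clusters. ■

## 5 Applications and Integrality Gaps

### 5.1 Approximation Algorithms

**Theorem 2** *Concave $k$-Clustering has a randomized polynomial-time $O(1)$-approximation in both the uniform and the non-uniform case. The expected ratio is bounded by an absolute constant. In the uniform case with $C\subseteq F$, each center can be chosen from its own cluster, so that the centers are distinct.*

**Proof.** Let $p'=\min\{p,\,1+\lceil\log_2n\rceil\}$. On $\mathbb R^n$ we have $\|\cdot\|_p\le\|\cdot\|_{p'}\le2\|\cdot\|_p$. Since $\Phi_c(s,rx)\le r\Phi_c(s,x)$ for $r\ge1$, replacing $p$ by $p'$ loses a factor of at most 2.

Take $h(x)=x^{p'}$ and $\Psi_c(s,D)=\Phi_c(s,D^{1/p'})$. This substitution preserves both separate and joint concavity, because $\Phi_c$ is nondecreasing. Moreover $\mathrm{cost}_1\le35\cdot\mathrm{cost}_{35}$. The first claim now follows from Theorem 1.

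For the last claim, replace each center by the nearest member of its cluster. This at most doubles every distance. ■

**Corollary 1** *Each of the following problems has a randomized polynomial-time $O(1)$-approximation with at most $k$ clusters.*

1. *MSkC in any metric, and BkM with $C=F$ and distinct centers.*
2. *Min-Sum $k$-Clustering with squared Euclidean distances, in any dimension.*
3. *Neyman stratification in any dimension: minimize $\sum_i|S_i|\,\mathrm{sd}(S_i)$, where $\mathrm{sd}(S)^2$ is the mean squared Euclidean distance from the points of $S$ to their centroid.*
4. *$k$-median with distinct facilities, where facility $c$ costs $\kappa_c$ to open and charges each of its clients $m_c+w_c\,d(j,c)$, for arbitrary $\kappa_c,m_c,w_c\ge0$.*

**Proof.** Item 1 follows from Theorem 2 with $p=1$ and $\Phi(s,x)=sx$, and from the factor-2 equivalence in [3].

For items 2 and 3 take $F=C$. The centroid of a cluster minimizes the sum of squared distances, and some member of the cluster achieves at most twice this minimum. The sum of squared distances over the unordered pairs of a cluster $S$ is $|S|$ times this minimum.

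So item 2 follows from Theorem 1 with $h(x)=x^2$ and $\Psi(s,D)=sD$, for which $\mathrm{cost}_1=35^2\cdot\mathrm{cost}_{35}$. Item 3 follows from Theorem 2 with $p=2$ and $\Phi(s,x)=\sqrt s\,x$.

Item 4 is a non-uniform instance. Here clusters with a common center can be merged without increasing the cost. ■

### 5.2 The Limits of the Configuration LP

**Theorem 3** *Let $h(x)=x$.*

1. *For BkM with $C=F$, the configuration LP has a constant integrality gap, even without truncation.*
2. *Fix $a\ge0$ and $b>0$, and let $\Psi(s,D)=s^aD^b$. Then $\mathrm{OPT}=O(\mathrm{LP}^*)$ on all instances if and only if $a\le1$ and $b\le1$.*
3. *For the facility-dependent, separately concave costs $\Psi_c(s,D)=w_c\,sD$, the ratio $\mathrm{OPT}/\mathrm{LP}^*$ is unbounded.*

**Proof.** For item 1, take the tariffs with center $c$, capacity $s$, rate $s$ and $\kappa=m=0$, for all $c\in F$ and $s\le n$. They form a $\Lambda$-feasible set for every $\Lambda$ that is at least the LP value. Apply Lemma 8, use $\mathrm{cost}_1=35\cdot\mathrm{cost}_{35}$, and move each center into its cluster.

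The "if" direction of item 2 follows from Theorem 1. The remaining claims use one construction.

A *gadget* consists of a set $X$ of $N$ collocated points and a set $Z$ of collocated points at distance 1 from $X$. Take $N$ gadgets that are sufficiently far apart, and let $F=C$ and $k=2N-1$. In an optimal solution, each cluster and its center lie in one gadget. Some gadget must therefore form a single cluster.

We build a fractional solution as follows. In each gadget, give weight $1-1/N$ to the cluster $X$, which costs nothing. For each $v\in X$, give weight $1/N$ to the cluster $Z\cup\{v\}$, centered in $Z$. This covers all clients with total weight $k$. If $\eta$ is the cost of one cluster $Z\cup\{v\}$, then $\mathrm{LP}^*\le N\eta$.

- If $a>1$, let $|Z|=1$. Then $\mathrm{LP}^*\le2^aN$ and $\mathrm{OPT}\ge N^a$.
- If $b>1$, let $|Z|=N$. Then $\mathrm{LP}^*\le N(N+1)^a$ and $\mathrm{OPT}\ge(2N)^aN^b$.
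- For item 3, let $|Z|=1$, with $w_c=N$ on $X$ and $w_c=1$ on $Z$. Then $\mathrm{LP}^*\le2N$ and $\mathrm{OPT}\ge N(N+1)$.

In each case the ratio tends to infinity with $N$. ■

## 6 Conclusion

Separate concavity in size and distance is enough for a constant-factor approximation in general metrics when all centers share one cost function. Joint concavity is enough when they do not. Among products of powers, our algorithm covers exactly the objectives for which the truncated configuration LP has a bounded gap.

Our results do not cover BkM when some clients are not facilities and each facility may be used only once. This includes the problem of assigning clients to $k$ prescribed centers, which was raised in [4]. The algorithm may place several clusters at one facility, and a constant-factor approximation for that version appears to need a further idea.

It would also be interesting to reduce our constants towards those known for $k$-median, where a ratio of $2+\epsilon$ is achievable [15].

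## References

[1] G. Aggarwal, T. Feder, K. Kenthapadi, S. Khuller, R. Panigrahy, D. Thomas, and A. Zhu. Achieving anonymity via clustering. In Proc. of PODS, 2006.

[2] S. Banerjee, R. Ostrovsky, and Y. Rabani. Min-sum clustering (with outliers). In Proc. of APPROX, 2021. arXiv:2011.12169.

[3] Y. Bartal, M. Charikar, and D. Raz. Approximating min-sum k-clustering in metric spaces. In Proc. of STOC, 2001.

[4] B. Behsaz, Z. Friggstad, M. R. Salavatipour, and R. Sivakumar. Approximation algorithms for min-sum k-clustering and balanced k-median. In Proc. of ICALP, 2015.

[5] M. Charikar and R. Panigrahy. Clustering to minimize the sum of cluster diameters. In Proc. of STOC, 2001.

[6] J. Chuzhoy and Y. Rabani. Approximating k-median with non-uniform capacities. In Proc. of SODA, 2005.

[7] V. Cohen-Addad, Karthik C. S., and E. Lee. On approximability of clustering problems without candidate centers. In Proc. of SODA, 2021. arXiv:2010.00087.

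[8] T. Dalenius. The problem of optimum stratification. Skandinavisk Aktuarietidskrift, 1950.

[9] M. G. Herold, E. Kipouridis, and J. Spoerhase. Clustering to minimize cluster-aware norm objectives. In Proc. of SODA, 2025. arXiv:2410.24104.

[10] M. G. Herold, E. Kipouridis, and J. Spoerhase. A broader view on clustering under cluster-aware norm objectives. arXiv:2512.06211, 2025.

[11] M. Inaba, N. Katoh, and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. In Proc. of SoCG, 1994.

[12] K. Jain and V. V. Vazirani. Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation. J. of the ACM, 48(2):274–296, 2001.

[13] Karthik C. S., E. Lee, Y. Rabani, C. Schwiegelshohn, and S. Zhou. A fixed parameter sublinear time approximation scheme for metric min-sum clustering. arXiv:2610.15148, 2026.

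[14] S. Li and O. Svensson. Approximating k-median via pseudo-approximation. In Proc. of STOC, 2013.

[15] V. Cohen-Addad, F. Grandoni, E. Lee, C. Schwiegelshohn, and O. Svensson. A $(2+\varepsilon)$-approximation algorithm for metric k-median. In Proc. of STOC, 2025. arXiv:2503.10972.

[16] I. Naderi, M. Rezapour, and M. R. Salavatipour. Approximation schemes for min-sum k-clustering. In Proc. of ESA, 2023.

[17] J. Neyman. On the two different aspects of the representative method. J. of the Royal Statistical Society, 97(4):558–625, 1934.
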